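\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{enumerate}
\usepackage[centering]{geometry}
\usepackage{tcolorbox}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\inr}[1]{\left\langle #1 \right\rangle}
\newcommand{\g}{\mathsf{g}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\mathrm{Ent}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}

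\begin{document}

\title[A uniform Sanov theorem]{A uniform Sanov theorem:\\ the gaussian image of an arbitrary set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Gamma$ be a standard gaussian $m\times d$ matrix. For an arbitrary compact set $A\subset S^{d-1}$ and an arbitrary Borel set $E\subset\R^m$, we characterise when
\[ \P(\Gamma A\cap E\neq\emptyset)\geq e^{-u}. \]
The characterisation holds for $u\geq c\log^3(emd)$, up to absolute constants in the exponents and an enlargement of $E$ by $\exp(-u^{1/3})$. It involves $A$ only through its metric, and it is a converse to chaining for targets with no convexity or symmetry.

As a consequence, for every bounded Lipschitz test function we determine the deviations of the empirical process of the marginals in $A$, up to absolute constants and an additive error of order $u/m$. The Lipschitz constant enters only the logarithm in the restriction on $u$. We also obtain nonlinear comparison principles of Sudakov--Fernique type.
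\end{abstract}

\maketitle

\section{Introduction}

Sanov's theorem describes the shapes that a random sample can take. Let $G_1,\dots,G_m$ be independent standard gaussian vectors in $\R^d$, and let $\Gamma$ be the matrix with these rows. Write $\g$ and $\g_m$ for the standard gaussian measures on $\R$ and $\R^m$. For a fixed $x\in S^{d-1}$, the coordinates of $\Gamma x$ are a sample from $\g$. Roughly speaking, their empirical measure resembles $\nu$ with probability at least $e^{-u}$ precisely when the relative entropy satisfies $m\,\Ent(\nu|\g)\leq u$.

If $x$ may be chosen from a set $A\subset S^{d-1}$ after the sample is seen, more shapes become possible. Bartl and Mendelson bounded their distance from the gaussian. Let $F_{m,x}$ be the empirical distribution function of the coordinates of $\Gamma x$, let $\Phi$ be the distribution function of $\g$, and let $\gamma_1$ be Talagrand's functional. The gaussian case of their uniform Dvoretzky--Kiefer--Wolfowitz (DKW) inequality reads as follows.

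\begin{theorem}[\cite{BMdkw}]\label{thm:BM}
If $m\geq\gamma_1(A)\geq1$ and $\Delta\geq c_1\frac{\gamma_1(A)}{m}\log^2(\frac{em}{\gamma_1(A)})$, then with probability at least $1-2\exp(-c_2\Delta m)$,
\[ \sup_{x\in A}\|F_{m,x}-\Phi\|_{L_\infty}\leq\sqrt\Delta. \]
\end{theorem}

Theorem \ref{thm:BM} says that the random set $\Gamma A$ avoids one particular subset of $\R^m$. Any other uniform estimate on the vectors $\Gamma x$ is a statement of the same kind, for a different subset. They are all instances of one problem.

\begin{tcolorbox}
\begin{question}\label{qu:main}
Given $A\subset S^{d-1}$, which sets $E\subset\R^m$ does $\Gamma A$ meet with probability at least $e^{-u}$?
\end{question}
\end{tcolorbox}

Throughout, $A$ is nonempty and compact, and $E$ is a Borel set.

\subsection{The current state of the art}
The answers we are aware of restrict either $E$ or $A$.

For general $A$, the case of a half-space is Talagrand's majorizing measures theorem \cite{Tal}, where the relevant parameter is $\gamma_2(A)$. Gordon's inequalities \cite{Gor} treat Euclidean balls and their complements. For the target in Theorem \ref{thm:BM} the parameter is $\gamma_1(A)$, up to logarithmic factors and for large $m$ \cite{BMgauss,BMdkw}. If the $L_\infty$ distance is replaced by the Wasserstein distance $\mathcal W_1$, it is $\gamma_2(A)$ again, provided that $u\gtrsim\log^4m$ \cite{BMmarg}. The parameter thus changes with the target, and each lower bound uses the form of its target.

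More general targets have been studied when $A$ is the sphere or the discrete cube and $m$ is proportional to $d$. For the sphere this is the null model of projection pursuit \cite{DF,BKN,MZ,HSS}. For the cube it is the Ising perceptron, for which free energy formulas are available \cite{BNSX,OAI}. These results depend on the structure of the two sets.

\subsection{Arbitrary sets and arbitrary targets}
Our answer has two ingredients, one for $A$ and one for $E$. Given $u\geq1$, set
\[ \eps=\exp(-u^{1/3}). \]
Let $E^\eps$ be the open $\eps$-neighbourhood of $E$, and let $B(x,r)$ be a closed Euclidean ball.

\begin{definition}\label{def:profile}
A sequence $\mathbf r=(r_0,\dots,r_{S-1})$ with $1\geq r_0\geq\dots\geq r_{S-1}\geq\eps^2$ is a \emph{$u$-profile} of $A$ if there is a nonempty finite set $T\subset A$ such that
\[ |T\cap B(x,r_s)|\leq\exp(-2^su)\,|T|\qquad\text{for every }x\in T\text{ and }0\leq s<S. \]
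We call $T$ a \emph{witness}. The empty sequence ($S=0$) is allowed.
\end{definition}

\begin{definition}\label{def:reach}
Let $Y$ be distributed according to $\g_m$. For $r\in(0,1]$ and $v>0$ set
\[ \cR_{r,v}(E)=\left\{y\in\R^m:\ \P\big(\sqrt{1-r^2}\,y+rY\in E\big)\geq e^{-v}\right\}, \]
and for a sequence $\mathbf r$ set
\[ \cR_{\mathbf r,v}(E)=\cR_{r_0,v}\circ\cR_{r_1,2v}\circ\dots\circ\cR_{r_{S-1},2^{S-1}v}(E). \]
\end{definition}

Thus $\cR_{\mathbf r,v}(E)$ consists of the points from which $E$ can be reached by gaussian steps of sizes $r_0,r_1,\dots$, when step $s$ may be conditioned on any event of probability at least $\exp(-2^sv)$. The steps are independent, and neither $A$ nor $\Gamma$ appears in the definition.

\begin{tcolorbox}
\begin{theorem}\label{thm:main}
There are absolute constants $c_0,c_1,c_2$ with the following property. Let $A\subset S^{d-1}$, $E\subset\R^m$ and $u\geq c_0\log^3(emd)$.
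\begin{enumerate}[(a)]
\item If $\P(\Gamma A\cap E\neq\emptyset)\geq e^{-u}$, then some $u$-profile $\mathbf r$ of $A$ satisfies
\[ \g_m\big(\cR_{\mathbf r,c_1u}(E^\eps)\big)\geq e^{-c_1u}. \]
\item If some $u$-profile $\mathbf r$ of $A$ satisfies
\[ \g_m\big(\cR_{\mathbf r,c_2u}(E)\big)\geq e^{-c_2u}, \]
then $\P(\Gamma A\cap E^\eps\neq\emptyset)\geq e^{-u}$. More precisely, for every $u$-profile $\mathbf r$ of $A$,
\begin{equation}\label{eq:main.lower}
\P(\Gamma A\cap E^\eps\neq\emptyset)\geq\g_m\big(\cR_{\mathbf r,c_2u}(E)\big)-e^{-2c_2u}.
\end{equation}
\end{enumerate}
\end{theorem}
\end{tcolorbox}

Part (a) is a chaining bound. The main point is part (b): up to the constants and the $\eps$-enlargement, chaining is the only reason for $\Gamma A$ to avoid a set. No relation between $m$ and $d$ is assumed, and the entropy of $A$ may be distributed over the scales in any way.

The starting point for (b) is a Sudakov-type inequality for arbitrary targets. It is dimension-free and needs no enlargement.

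\begin{theorem}\label{thm:sep}
Let $0\leq\rho<1$ and $p=\frac{4}{1-\rho}$. Let $T\subset S^{d-1}$ satisfy $|\inr{x,x'}|\leq\rho$ for distinct $x,x'\in T$. Then for any Borel sets $E_x\subset\R^m$,
\[ \P\big(\Gamma x\notin E_x\text{ for every }x\in T\big)\leq\Big(1+\sum_{x\in T}\g_m(E_x)^p\Big)^{-1/(p-1)}. \]
\end{theorem}

For example, the normalised discrete cube contains $e^{d/8}/2$ points as above with $\rho=1/2$, by Hoeffding's inequality and a greedy choice. Hence, for every $m$, its image meets any given set of measure at least $e^{-cd}$ with probability at least $1-2e^{-cd}$. By the union bound, it typically misses a set of measure much smaller than $2^{-d}$.

\subsection{Empirical distributions and comparison principles}
For questions on empirical measures, convexity turns the gap between $c_1$ and $c_2$ into a constant factor in the deviation.

For a sequence $\mathbf r$, let $P_{\mathbf r}$ be the law of the real-valued chain
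\[ Z_0=g_0,\qquad Z_{s+1}=\sqrt{1-r_s^2}\,Z_s+r_sg_{s+1}\quad(0\leq s<S), \]
where $g_0,\dots,g_S$ are independent standard gaussians. For a law $Q$ on $\R^{S+1}$, let $\Ent_s(Q|P_{\mathbf r})$ be the relative entropy between the laws of $(Z_0,\dots,Z_s)$ under $Q$ and under $P_{\mathbf r}$.

\begin{definition}
The \emph{Sanov set} $\mathcal K_{m,u}(A)$ consists of the laws of $Z_S$ under $Q$, where $\mathbf r$ is a $u$-profile of $A$ and
\begin{equation}\label{eq:budget}
m\,\Ent_s(Q|P_{\mathbf r})\leq2^su\qquad\text{for every }0\leq s\leq S.
\end{equation}
\end{definition}

A singleton has only the empty profile, so its Sanov set is the classical entropy ball $\{\nu:m\,\Ent(\nu|\g)\leq u\}$. For a test function $\varphi$, put
\begin{align*}
D_\varphi(A)&=\sup_{x\in A}\frac1m\sum_{i=1}^m\varphi(\inr{G_i,x})-\int\varphi\,d\g,\\
V_\varphi(A)&=\sup_{\nu\in\mathcal K_{m,u}(A)}\int\varphi\,d\nu-\int\varphi\,d\g.
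\end{align*}

\begin{tcolorbox}
\begin{theorem}\label{thm:sanov}
There are absolute constants $c_0,c_1,c_2$ with the following property. Let $A\subset S^{d-1}$, let $\varphi\colon\R\to[0,1]$ be $\Lambda$-Lipschitz with $\Lambda\geq1$, and let $u\geq c_0\log^3(e\Lambda md)$. Then
\begin{align*}
\P\Big(D_\varphi(A)\geq c_1V_\varphi(A)+\frac2m\Big)&\leq e^{-u},\\
\P\Big(D_\varphi(A)\geq c_2V_\varphi(A)-\frac um\Big)&\geq e^{-u}.
\end{align*}
\end{theorem}
\end{tcolorbox}

The Lipschitz constant appears only inside a logarithm. The theorem therefore covers rapidly oscillating functions, narrow bumps and steep approximations of indicators.

\begin{remark}
Informally, one can see both $\gamma_1$ and $\gamma_2$ in $V_\varphi$. Consider a single step of size $r$ with entropy $n/m$. It can shift the mean by about $r\sqrt{n/m}$, and $r\sqrt n$ is a term of $\gamma_2$. It can also act on the mass of order $r$ that lies near the endpoint of a half-line. When $n\leq rm$, this changes the measure of the half-line by about $\sqrt{rn/m}$, and $rn$ is a term of $\gamma_1$.
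\end{remark}

Profiles can be pulled back under Lipschitz maps. This gives two comparison principles in which they no longer appear.

\begin{corollary}\label{cor:comp}
There are absolute constants $c_0,c_1$ with the following property. Let $A,A'\subset S^{d-1}$, where $A'$ is the image of $A$ under a $\lambda$-Lipschitz map and $\lambda\geq1$.
\begin{enumerate}[(a)]
\item Let $u\geq c_0\log^3(e\lambda md)$, $k=\lceil c_1\lambda^2\rceil$, and let $\Gamma_1,\dots,\Gamma_k$ be independent copies of $\Gamma$. If $\P(\Gamma A'\cap E\neq\emptyset)\geq e^{-u}$, then
\[ \P\left(\frac{\Gamma_1A+\dots+\Gamma_kA}{\sqrt k}\cap E^{2\eps}\neq\emptyset\right)\geq e^{-6u}. \]
\item Let $\varphi$ be as in Theorem \ref{thm:sanov}, let $\sigma^2$ be its variance under $\g$, and set $u=c_0\log^3(e\lambda\Lambda md)$. Then
\[ \E D_\varphi(A')\leq c_1\lambda^2\Big(\E D_\varphi(A)+\sigma\sqrt{\frac um}+\frac um\Big). \]
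\end{enumerate}
\end{corollary}

\begin{remark}
Our results are gaussian, whereas \cite{BMdkw} covers general function classes. Apart from Theorem \ref{thm:sep}, they also require $u$ to exceed a power of $\log(emd)$. They therefore do not contain the dimension-free statements of \cite{BMdkw} or \cite{Tal}. We do not claim that the power $3$ is optimal.
\end{remark}

\subsection{Related literature, structure, and notation}

\emph{Related literature:}
Several ideas are borrowed. Theorem \ref{thm:sep} is a relative of Borell's reverse hypercontractivity \cite{Bor}, and its proof follows the martingale method that Neveu used for hypercontractivity \cite{Nev}. We use the metric Ramsey theorem of \cite{BLMN}; see \cite{MN} for the connection between ultrametric subsets and majorizing measures. Passing to subsets with uniform branching is a standard device, see e.g.\ \cite{KS}. Cumulative entropy constraints such as \eqref{eq:budget} go back to the generalised random energy model \cite{Der}, where the increments along a tree are independent by construction.

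\emph{Structure:}
Section \ref{sec:overview} outlines the argument. Theorems \ref{thm:main} and \ref{thm:sep} are proved in Section \ref{sec:proofs}. Theorem \ref{thm:sanov} and Corollary \ref{cor:comp} are derived in Section \ref{sec:appl}.

\emph{Notation:}
The letters $c,c',c_0,c_1,\dots$ stand for positive absolute constants, which may differ from one statement to the next. We write $|\cdot|$ for Euclidean norms and cardinalities. Matrices carry the operator norm $\|\cdot\|$. For a set $F$ of vectors or matrices, $F^\eta$ is its open $\eta$-neighbourhood, and $F^0=F$. Finally,
\[ \ell=u^{1/3},\qquad \eps=e^{-\ell},\qquad n_s=2^su. \]
The constant $c_0$ in the restriction on $u$ is always chosen last. Thus $\ell$ exceeds any prescribed multiple of $\log(emd)$, and $u$ exceeds any prescribed multiple of $\ell^2$.

\section{Proof overview}\label{sec:overview}

For Theorem \ref{thm:main}(a), we split a net of $A$ into a few pieces on which covering and packing estimates agree. We then follow a chain backwards from a point that hits $E$. Part (b) takes three steps.

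\vspace{0.5em}\noindent
\emph{Step 1:} One scale. Reveal $\Gamma$ through a Brownian motion, and consider the conditional probability that no point hits its target. In each row, its gradient can be nearly parallel to at most one point of a separated set. This yields a submartingale, and with it Theorem \ref{thm:sep}.

\vspace{0.5em}\noindent
\emph{Step 2:} Adding up scales. The entropy of a $\delta$-separated set $T$ may be spread over many scales, and Theorem \ref{thm:sep} sees only one of them. We combine the scales in a stability estimate, Proposition \ref{prop:stab}. Roughly, it says that if $\Gamma T$ misses $E$, then a perturbation of $\Gamma$ of size $\delta$ maps at most $|T|^{1-c}$ points into $E$.

The proof is an induction along a tree. In each cell we remove small gaussian increments from the matrix, with a covariance adapted to the cell, until the original event becomes conditionally unlikely. Up to that moment, Step 1 shows that almost all children of the cell inherit a problem of the original form.

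\vspace{0.5em}\noindent
\emph{Step 3:} Iteration. By Step 2, if many points of $T$ are mapped into $\cR_{r,v}(E)$, then a smaller but still large number are mapped close to $E$. Repeating this along a profile proves \eqref{eq:main.lower}.

\subsection{Differences between this article and \cite{BMdkw}}
The chaining argument of \cite{BMdkw} controls real-valued increments, whose variances are measures of symmetric differences. For a general target there is no such increment, and it is the target itself that is transported along the chain. Moreover, the lower bound discussed in \cite{BMdkw} uses a single scale. Here all scales have to act together, and on the same matrix.

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Preliminary estimates}
We use the standard bound
\begin{equation}\label{eq:norm}
\P\big(\|\Gamma\|\geq\sqrt m+\sqrt d+\sqrt{2n}\big)\leq e^{-n},
\end{equation}
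and the fact that for $r\leq1$ a subset of $S^{d-1}$ contains an $r$-net of cardinality at most $(3/r)^d$. Applying the latter to a witness shows that every $u$-profile satisfies
\begin{equation}\label{eq:length}
n_s\leq du\quad\text{for }s<S,\qquad\text{and so}\qquad S+1\leq2\log(ed).
\end{equation}

Say that two standard gaussian vectors in $\R^m$ are \emph{at angle} $\alpha\in[0,\pi]$ if they are jointly distributed as $Y$ and $\cos\alpha\,Y+\sin\alpha\,\tilde Y$, where $\tilde Y$ is an independent copy of $Y$. Both parts of the next lemma are well known. The second is the rotation argument of Maurey and Pisier \cite{Pis}.

\begin{lemma}\label{lem:gauss}\hfill
\begin{enumerate}[(a)]
\item If $\g_m(E)>0$, $\tau>0$ and $f(y)=\P(y+\tau Y\in E)$, then $\sqrt{\log(1/f)}$ is Lipschitz with constant $1/(\sqrt2\tau)$.
\item If $Y,Y'$ are at angle $\alpha$ and $\phi$ is $1$-Lipschitz, then for $t>0$,
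\[ \P(\phi(Y)-\phi(Y')\geq t)\leq\exp(-t^2/(2\alpha^2)). \]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\nabla\log f(y)=\tau^{-1}\E[Y\,|\,y+\tau Y\in E]$. Applying Jensen's inequality to $\exp\inr{w,Y}$ and optimising over $w$ shows that this conditional mean has norm at most $\sqrt{2\log(1/f(y))}$. This gives (a).

For (b) we may assume that $\phi$ is smooth. With $Y_\theta=\cos\theta\,Y+\sin\theta\,\tilde Y$,
\[ \phi(Y_0)-\phi(Y_\alpha)=-\int_0^\alpha\langle\nabla\phi(Y_\theta),\dot Y_\theta\rangle\,d\theta, \]
and $\dot Y_\theta$ is a standard gaussian vector independent of $Y_\theta$. By Jensen's inequality, $\E\exp(w(\phi(Y_0)-\phi(Y_\alpha)))\leq\exp(w^2\alpha^2/2)$ for every $w\in\R$.
\end{proof}

The following estimate controls one link of a chain.

\begin{lemma}\label{lem:link}
Let $r\in(0,1]$, $\kappa\geq1$ and $n>0$. If $Y,Y'$ are at an angle of at most $\kappa r$, then
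\[ \P\big(Y'\in E,\ Y\notin\cR_{r,4\kappa^2n}(E)\big)\leq2e^{-n}. \]
\end{lemma}

\begin{proof}
Assume that $\g_m(E)>0$. Let $\mathcal Uf(y)=\E f(\sqrt{1-r^2}\,y+rY)$ be the Ornstein--Uhlenbeck operator, and set $\phi=\sqrt{\log(1/\mathcal U1_E)}$ and $F=E\cap\{\phi>\sqrt n\}$. The operator $\mathcal U$ is positive semidefinite on $L_2(\g_m)$ and fixes the constants. Hence
\[ \g_m(F)^2\leq\int_F\mathcal U1_F\,d\g_m\leq e^{-n}\g_m(F), \]
and $\P(Y'\in F)\leq e^{-n}$. By Lemma \ref{lem:gauss}, $\phi$ is $1/(\sqrt2r)$-Lipschitz and $\P(\phi(Y)-\phi(Y')\geq\kappa\sqrt n)\leq e^{-n}$. Outside these two events, $Y'\in E$ implies that $\phi(Y)\leq2\kappa\sqrt n$.
\end{proof}

\subsection{The chaining argument}
Theorem \ref{thm:main}(a) is the case $\lambda=1$ of the next proposition.

\begin{proposition}\label{prop:upper}
There are absolute constants $c_0$ and $c_*\geq5$ with the following property. Let $\lambda\geq1$ and $u\geq c_0\log^3(e\lambda md)$. If $\P(\Gamma A\cap E\neq\emptyset)\geq e^{-u}$, then $A$ has a $u$-profile $\mathbf r$, all of whose terms are at least $\lambda\eps^2$, such that
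\[ \g_m\big(\cR_{\mathbf r/\lambda,\,c_*\lambda^2u}(E^\eps)\big)\geq e^{-5u}. \]
\end{proposition}

\begin{proof}
Set $\eta=\lambda\eps^2$ and let $A_0\subset A$ be an $\eta$-net with $|A_0|\leq e^{du}$.

We first split $A_0$ into pieces. Let $U\subset A_0$ be nonempty. For $x\in U$ and $s\geq0$, let $r_s(x)$ be the largest $r\in\{\eta,2\eta,4\eta,\dots\}\cap(0,1]$ with $|U\cap B(x,r)|\leq e^{-2n_s}|U|$, and put $r_s(x)=0$ if there is none. In all cases,
\begin{equation}\label{eq:heavy}
\big|U\cap B\big(x,4\max\{r_s(x),\eta\}\big)\big|>e^{-2n_s}|U|.
\end{equation}
The sequence $(r_s(x))_s$ is non-increasing and vanishes once $2^s\geq d$. There are at most $(3\ell+2)^{2\log(ed)}\leq e^{u/2}$ such sequences, so one of them is shared by a set $T\subset U$ with $|T|\geq e^{-u/2}|U|$.

The positive terms $r_0,\dots,r_{S-1}$ of that sequence form a $u$-profile with witness $T$. Put $r_S=\eta$. For $0\leq s\leq S$, let $T_s$ be a maximal subset of $T$ whose pairwise distances exceed $8r_s$. It is an $8r_s$-net of $T$, and $|T_s|\leq e^{2n_s}$ by \eqref{eq:heavy}. Starting from $U=A_0$ and repeatedly removing such a set $T$, we partition $A_0$ into at most $1+du\,e^{u/2}\leq e^u$ pieces.

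Let $c_*=640\pi^2$. For each piece define
\[ E_S=E^\eps,\qquad E_s=\cR_{r_s/\lambda,\,c_*\lambda^2n_s}(E_{s+1})\quad(0\leq s<S). \]
Call a pair $(z,z')\in T_s\times T_{s+1}$ with $|z-z'|\leq8r_s$ \emph{broken} if $\Gamma z'\in E_{s+1}$ and $\Gamma z\notin E_s$. The vectors $\Gamma z$ and $\Gamma z'$ are at an angle of at most $4\pi r_s$. By Lemma \ref{lem:link} with $\kappa=4\pi\lambda$, a given pair is broken with probability at most $2e^{-10n_s}$. Each piece has at most $e^{6n_s}$ pairs at level $s$. Also, $\|\Gamma\|<\eps/(9\eta)$ with probability at least $1-e^{-2u}$, by \eqref{eq:norm}.

Suppose that this norm bound holds, that no pair is broken, and that $\Gamma x\in E$ for some $x\in A$. In one of the pieces there is $z_S\in T_S$ with $|x-z_S|\leq9\eta$, and so $\Gamma z_S\in E_S$. Passing to nearest points in $T_{S-1},\dots,T_0$ produces $z_0\in T_0$ with $\Gamma z_0\in E_0$. Therefore
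\[ e^{-u}\leq e^{-2u}+2e^u\sum_{s\geq0}e^{-4n_s}+e^{3u}\max\g_m(E_0), \]
where the maximum is over the pieces. The claim follows.
\end{proof}

\subsection{A single scale}

\begin{proof}[Proof of Theorem \ref{thm:sep}]
Let $\cB$ be the set of matrices $M$ with $Mx\notin E_x$ for every $x\in T$. We may assume that $\cB$ and all the sets $E_x$ have positive measure. Let $(\Gamma_t)_{0\leq t\leq1}$ be a matrix of independent standard Brownian motions, and consider the martingales
\[ U_t=\P(\Gamma_1\in\cB\,|\,\Gamma_t),\qquad F_{x,t}=\P(\Gamma_1x\in E_x\,|\,\Gamma_t). \]
For $t<1$ they are smooth positive functions of $(t,\Gamma_t)$ and of $(t,\Gamma_tx)$ respectively. Hence
\[ dU=U\inr{a,d\Gamma},\qquad dF_x=F_x\inr{b_x,(d\Gamma)x}, \]
for adapted processes $a\in\R^{m\times d}$ and $b_x\in\R^m$. Let $a_1,\dots,a_m$ be the rows of $a$ and set $q=(\frac p{p-1})^2$. By It\^o's formula and minimisation over $b_x$, the drift of $U^pF_x^p$ is
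\begin{align*}
&U^pF_x^p\Big(\frac{p(p-1)}2\Big(\sum_{i=1}^m|a_i|^2+|b_x|^2\Big)+p^2\inr{ax,b_x}\Big)\\
&\qquad\geq\frac{p(p-1)}2\,U^pF_x^p\sum_{i=1}^m\big(|a_i|^2-q\inr{a_i,x}^2\big).
\end{align*}
Consequently, the drift of $\Psi=U^p(1+\sum_xF_x^p)$ is at least
\begin{equation}\label{eq:drift}
\frac{p(p-1)}2\,U^p\sum_{i=1}^m\Big(|a_i|^2+\sum_{x\in T}F_x^p\big(|a_i|^2-q\inr{a_i,x}^2\big)\Big).
\end{equation}
Note that $1/q\geq1-2/p=(1+\rho)/2$. For distinct $x,x'\in T$ we have $\inr{a_i,x}^2+\inr{a_i,x'}^2\leq(1+\rho)|a_i|^2$. So for each $i$, at most one term of the inner sum in \eqref{eq:drift} is negative. That term is at least $-|a_i|^2$, because $q\leq2$ and $F_x\leq1$.

Thus $\Psi$ has a nonnegative drift, and being bounded it is a submartingale. Since $U_1F_{x,1}=0$ for every $x$,
\[ \P(\Gamma\in\cB)=\E\Psi_1\geq\Psi_0=\P(\Gamma\in\cB)^p\Big(1+\sum_{x\in T}\g_m(E_x)^p\Big).\qedhere \]
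\end{proof}

\subsection{Adding up the scales}
For unit vectors set
\[ \dd(x,x')=\sqrt{1-\inr{x,x'}^2}=|x\wedge x'|=\|x\otimes x-x'\otimes x'\|. \]
This is a metric once antipodal points are identified. The next proposition is the key step towards Theorem \ref{thm:main}(b).

\begin{proposition}\label{prop:stab}
Let $0<\delta\leq r\leq1$ and $0<\zeta\leq1$. Let $T\subset S^{d-1}$ satisfy $N=\log|T|\geq1$ and $\dd(x,x')\geq\delta$ for distinct $x,x'\in T$. Set $\Gamma'=\sqrt{1-r^2}\,\Gamma+r\tilde\Gamma$, where $\tilde\Gamma$ is an independent copy of $\Gamma$. Then for every $E\subset\R^m$,
\[ \frac1{|T|}\sum_{x\in T}\P\big(\Gamma T\cap E^\zeta=\emptyset,\ \Gamma'x\in E\big)\leq\exp\left(-c_1\frac{\delta^2}{r^2}N+c_2\log^2\Big(\frac{emdN}{\delta\zeta}\Big)\right). \]
\end{proposition}

We begin by reducing the proposition to trees. The metric Ramsey theorem \cite{BLMN} provides an absolute constant $\kappa\geq1$ with the following property: every finite metric space $(U,\dd)$ has a subset of cardinality at least $\sqrt{|U|}$ that carries an ultrametric $\varrho$ with $\dd\leq\varrho\leq\kappa\dd$.

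Let $L$ be the smallest integer with $2^{-L}<\delta$. Call $T'\subset T$ a \emph{tree} if it has nested partitions $\cP_0,\dots,\cP_L$, where $\cP_0=\{T'\}$ and $\cP_L$ consists of singletons, such that for $0\leq j<L$:
\begin{enumerate}[$\cdot$]
\item every cell of $\cP_j$ has $\dd$-diameter at most $2^{-j}$;
\item points in different cells of $\cP_{j+1}$ are at $\dd$-distance at least $2^{-j}/(2\kappa)$;
\item all cells of $\cP_j$ contain the same number $b_j$ of cells of $\cP_{j+1}$, their \emph{children}.
\end{enumerate}

\begin{lemma}\label{lem:trees}
If $N\geq20L\log(5N)$, then all but at most $e^{N/2}$ points of $T$ can be partitioned into trees, each of cardinality at least $e^{N/5}$.
\end{lemma}

\begin{proof}
It suffices to find such a tree in any $U\subset T$ with $|U|\geq e^{N/2}$. Take a subset of cardinality at least $e^{N/4}$ with an ultrametric $\varrho$ as above. Replacing $\varrho$ by $\min\{\varrho,1\}$, assume that $\varrho\leq1$. The partitions into closed $\varrho$-balls of radius $2^{-j}$ have the first two properties.

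For the third, treat $j=L-1,\dots,0$ in turn. In each cell of $\cP_j$, delete at most half of the children so that their number is a power of two. Then keep only the cells with the most frequent number of children. At this stage all cells of $\cP_{j+1}$ have the same cardinality, so the number of points drops by a factor of at most $2(1+\log_2|T|)\leq5N$. At least $e^{N/4}(5N)^{-L}\geq e^{N/5}$ points remain.
\end{proof}

Fix one of these trees, so that $\sum_{j<L}\log b_j\geq N/5$. Set
\[ t_j=2^{j-2}\delta,\qquad\zeta_j=8^{-j}\zeta,\qquad K=\Big\lceil4\zeta_L^{-2}\big(\sqrt m+\sqrt d+\sqrt{2N}\big)^2\Big\rceil. \]
Call a level $j<L$ \emph{rich} if $\log b_j\geq t_jN/5$. Since $\sum_{j<L}t_j\leq1/2$,
\begin{equation}\label{eq:rich}
\sum_{j\text{ rich}}\log b_j\geq N/10.
\end{equation}

A covariance matrix $\Sigma$ is \emph{$j$-admissible} if $(1-\sum_{i<j}t_i)I\preceq\Sigma\preceq I$. In particular, such a matrix satisfies $\Sigma\succeq I/2$. A \emph{$\Sigma$-pair} consists of an $m\times d$ matrix $X$ with independent $N(0,\Sigma)$ rows, and of $X'=\sqrt{1-r^2}\,X+r\tilde X$ for an independent copy $\tilde X$ of $X$.

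Say that \emph{level $j$ satisfies $\mathrm H(q,\omega)$} if the following holds. Let $C\in\cP_j$, and let $(X,X')$ be a $\Sigma$-pair with $\Sigma$ $j$-admissible. Let $\cB\subset\R^{m\times d}$ and $E_x\subset\R^m$ be any Borel sets with
\begin{equation}\label{eq:free}
Mx\notin E_x^{\zeta_j}\qquad\text{for every }M\in\cB\text{ and }x\in C.
\end{equation}
Then
\[ \frac1{|C|}\sum_{x\in C}\P(X\in\cB,\ X'x\in E_x)\leq q\,\P(X\in\cB^{\zeta_j})^{1/2}+\omega. \]

Clearly level $L$ satisfies $\mathrm H(1,0)$. Averaging over children shows that if level $j+1$ satisfies $\mathrm H(q,\omega)$, then so does level $j$. At a rich level one gains a power of $b_j$.

\begin{lemma}\label{lem:induction}
There is an absolute constant $c$ such that if $j$ is rich and level $j+1$ satisfies $\mathrm H(q,\omega)$, then level $j$ satisfies
\[ \mathrm H\Big(3Kb_j^{-c}q,\ 3K\omega+3Ke^{-cN\delta^2/r^2}\Big). \]
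\end{lemma}

\begin{proof}
Fix $C$, $\Sigma$, $\cB$ and $(E_x)$ satisfying \eqref{eq:free}. Write $R=2^{-j}$, $t=t_j$, $b=b_j$ and $\xi=\zeta_{j+1}$.

\vspace{0.5em}\noindent
\emph{Step 1: Noise adapted to the cell.}
Pick $x_0\in C$ and let $H=I-(1-R)\,x_0\otimes x_0$, whose eigenvalues are $R,1,\dots,1$. For $x,x'\in C$,
\[ |Hx|^2=\dd(x,x_0)^2+R^2\inr{x,x_0}^2\in[R^2,2R^2],\qquad|Hx\wedge Hx'|\geq R\,|x\wedge x'|. \]
Put $z_x=Hx/|Hx|$. If $x$ and $x'$ lie in different children of $C$, it follows that $\dd(z_x,z_{x'})\geq1/(4\kappa)$. Theorem \ref{thm:sep} therefore applies, with an absolute exponent $p$, to any family of vectors $z_x$ taken from distinct children. Set
\[ \beta=b^{-1/(6p)}. \]

Let $\Xi_1,\dots,\Xi_K$ be independent copies of $\sqrt{t/K}\,\Gamma H$. Let $X_K$ be independent of them, with independent $N(0,\Sigma-tH^2)$ rows. Define
\[ X_{k-1}=X_k+\Xi_k,\qquad W_k=\Xi_1+\dots+\Xi_k,\qquad W_0=0, \]
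so that $X_0=X_k+W_k$. Take an independent copy of this whole system, marked by tildes. Set $X_k'=\sqrt{1-r^2}\,X_k+r\tilde X_k$, and define $\Xi_k'$ and $W_k'$ in the same way.

Then $(X_0,X_0')$ is a $\Sigma$-pair. Each $(X_k,X_k')$ is a $\Sigma_k$-pair for the $(j+1)$-admissible matrix $\Sigma_k=\Sigma-(kt/K)H^2$, and it is independent of $(W_k,W_k')$. By \eqref{eq:norm} and the choice of $K$,
\begin{equation}\label{eq:small.step}
\P(\|\Xi_k\|\geq\xi/2)\leq e^{-N}\leq1/2.
\end{equation}
For $0\leq k\leq K$ put
\begin{align*}
g_k(M)&=\P(M+W_k\in\cB^\xi),&\cB_k&=\{g_k\geq\beta\},\\
f_{x,k}(y)&=\P(y+W_kx\in E_x^\xi),&E_{x,k}&=\{f_{x,k}\geq\beta^4\},
\end{align*}
and for a child $C'$ of $C$ let
\[ \cD_k(C')=\big\{M\in\cB_k:\ Mx\in E_{x,k}^\xi\text{ for some }x\in C'\big\}. \]
By construction, the sets $\cB_k\setminus\cD_k(C')$ and $(E_{x,k})_{x\in C'}$ satisfy \eqref{eq:free} at level $j+1$.

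\vspace{0.5em}\noindent
\emph{Step 2: Few children are exceptional.}
We claim that each $\cD_0(C')$ is empty, and that for $k\geq1$,
\begin{equation}\label{eq:overlap}
\text{each matrix belongs to }\cD_k(C')^{2\xi}\text{ for at most }\beta b\text{ children }C'.
\end{equation}
Suppose that $M\in\cD_k(C')^{2\xi}$ for $J\geq1$ children. Then $M\in\cB_k^{2\xi}$, and each of these children contains a point $x$ with $Mx\in E_{x,k}^{3\xi}$. Hence, for these $J$ points,
\[ \P(M+W_k\in\cB^{3\xi})\geq\beta\qquad\text{and}\qquad\P\big((M+W_k)x\in E_x^{4\xi}\big)\geq\beta^4. \]
Since $7\xi<\zeta_j$, condition \eqref{eq:free} makes the first event disjoint from each of the others. This is impossible when $k=0$. When $k\geq1$, the vectors $W_kx$ are jointly distributed as positive multiples of the vectors $\Gamma z_x$. Theorem \ref{thm:sep} gives $\beta\leq(J\beta^{4p})^{-1/(p-1)}$, so $J\leq\beta^{-5p}=\beta^pb\leq\beta b$.

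\vspace{0.5em}\noindent
\emph{Step 3: Four alternatives.}
Let $x$ belong to the child $C'$, and set $\Omega_x=\{X_0\in\cB,\ X_0'x\in E_x\}$. On $\Omega_x$, at least one of the following occurs:
\begin{enumerate}[(i)]
\item $\max\{\|\Xi_k\|,\|\Xi_k'\|\}\geq\xi/2$ for some $1\leq k\leq K$;
\item $X_k\in\cD_k(C')$ for some $1\leq k\leq K$;
\item $f_{x,K}(X_K'x)\geq\beta$ and $f_{x,K}(X_Kx)<\beta^4$;
\item for some $0\leq k<K$,
\[ X_k\in\cB_k\setminus\cD_k(C'),\quad X_k'x\in E_{x,k}\quad\text{and}\quad\P(\Omega_x\,|\,X_k,X_k')\leq2\beta. \]
\end{enumerate}
To see this, assume that (i) and (ii) fail. Call $k$ \emph{good} if $g_k(X_k)\geq\beta$ and $f_{x,k}(X_k'x)\geq\beta$. On $\Omega_x$, the index $0$ is good. If $K$ is good, then $X_K\in\cB_K\setminus\cD_K(C')$, which implies (iii).

Otherwise there is a good $k<K$ for which $k+1$ is not good. By \eqref{eq:small.step}, whenever $\|M-M_1\|<\xi/2$,
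\[ \P(M+W_k\in\cB)\leq2g_{k+1}(M_1),\qquad\P\big((M+W_k)x\in E_x\big)\leq2f_{x,k+1}(M_1x). \]
Apply the first inequality to $(X_k,X_{k+1})$ and the second to $(X_k',X_{k+1}')$. Both left-hand sides dominate $\P(\Omega_x\,|\,X_k,X_k')$, and one of the right-hand sides is smaller than $2\beta$. Hence (iv) holds.

\vspace{0.5em}\noindent
\emph{Step 4: Estimating the alternatives.}
Write $\pi=\P(X_0\in\cB^{\zeta_j})$. Alternative (i) has probability at most $2Ke^{-N}$.

For (ii), fix $k$ and write $X_k=X_0Q+\Theta$ with $Q=\Sigma^{-1}\Sigma_k$. Then $\|Q\|\leq2$, and by gaussian regression $\Theta$ is independent of $(X_0,X_0')$. Condition on $\Theta$ and let
\[ \cB(C')=\{M\in\cB:\ MQ+\Theta\in\cD_k(C')\}. \]
If $M\in\cB(C')^\xi$, then $M\in\cB^\xi$ and $MQ+\Theta\in\cD_k(C')^{2\xi}$. So \eqref{eq:overlap} gives
\[ \frac1b\sum_{C'}\P\big(X_0\in\cB(C')^\xi\big)\leq\beta\pi. \]
Apply $\mathrm H(q,\omega)$ in each child to the sets $\cB(C')$ and $(E_x)_{x\in C'}$. Using the Cauchy--Schwarz inequality and then integrating over $\Theta$,
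\[ \frac1{|C|}\sum_{C'}\sum_{x\in C'}\P\big(\Omega_x\cap\{X_k\in\cD_k(C')\}\big)\leq q\sqrt{\beta\pi}+\omega. \]

For (iii), we may assume that $E_x\neq\emptyset$. By Lemma \ref{lem:gauss}(a), $\phi=\sqrt{\log(1/f_{x,K})}$ is $1/(\sqrt{2t}R)$-Lipschitz, and (iii) forces $\phi(X_Kx)-\phi(X_K'x)\geq\sqrt{\log(1/\beta)}$. Up to a common factor of at most $1$, the vectors $X_Kx$ and $X_K'x$ are standard gaussian and at an angle of at most $\sqrt3r$. Since $j$ is rich and $tR=\delta/4$, Lemma \ref{lem:gauss}(b) bounds the probability of (iii) by
\[ \exp\Big(-\frac{tR^2\log(1/\beta)}{3r^2}\Big)\leq\exp\Big(-\frac{t^2R^2N}{90pr^2}\Big)\leq e^{-cN\delta^2/r^2}. \]

For (iv), fix $k$. The event in question depends only on $(X_k,X_k')$. Its intersection with $\Omega_x$ therefore has probability at most
\[ 2\beta\,\P\big(X_k\in\cB_k\setminus\cD_k(C'),\ X_k'x\in E_{x,k}\big). \]
Moreover, $\beta\,\P(X_k\in\cB_k^\xi)\leq\P(X_0\in\cB^{2\xi})\leq\pi$. By $\mathrm H(q,\omega)$, the average of the last display over $x\in C'$ is at most
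\[ 2\beta\big(q\sqrt{\pi/\beta}+\omega\big)\leq2q\sqrt{\beta\pi}+2\omega. \]
Summing over $k$ and over the four alternatives proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stab}]
If $N<20L\log(5N)$, the asserted bound exceeds $1$ for suitable constants. Otherwise apply Lemma \ref{lem:trees}. By Lemma \ref{lem:induction} and \eqref{eq:rich}, level $0$ of each tree satisfies $\mathrm H(q,\omega)$ with
\[ q\leq(3K)^Le^{-cN/10},\qquad\omega\leq L(3K)^Le^{-cN\delta^2/r^2}. \]
Use this with $\Sigma=I$, $E_x=E$ and $\cB=\{M:MT\cap E^\zeta=\emptyset\}$. Averaging over the trees bounds the left-hand side of the proposition by $q+\omega+e^{-N/2}$. It remains to note that $L\log(3K)\leq c'\log^2(emdN/(\delta\zeta))$.
\end{proof}

\subsection{Putting everything together---proof of Theorem \ref{thm:main}(b)}
Fix a $u$-profile $\mathbf r$ with witness $T$. For $F\subset\R^m$ let
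\[ \cZ(F)=\frac{|\{x\in T:\Gamma x\in F\}|}{|T|}. \]

\begin{lemma}\label{lem:count}
There are absolute constants $c_3,c_4$ such that for $s<S$, $r\in[r_s,1]$, $v>0$ and every Borel set $F$,
\[ \E\Big[\cZ\big(\cR_{r,v}(F)\big)\,1_{\{\cZ(F^{\eps^2})<e^{-n_s/2}\}}\Big]\leq\exp\Big(v-c_3\frac{r_s^2}{r^2}n_s+c_4\ell^2\Big). \]
\end{lemma}

\begin{proof}
Let $\Omega=\{\cZ(F^{\eps^2})<e^{-n_s/2}\}$. Choose $J=\lceil e^{n_s/4}\rceil$ points $x_1,\dots,x_J$ independently and uniformly from $T$.

If $\dd(x,x')<r_s/3$, then $x'$ is within $r_s/2$ of $x$ or of $-x$. For fixed $x$, such points $x'$ make up a fraction of at most $2e^{-n_s}$ of $T$. Hence, with probability at least $1-4e^{-n_s/2}$, the chosen points are at mutual $\dd$-distance at least $r_s/3$. Also, on $\Omega$, the conditional probability given $\Gamma$ that some $\Gamma x_i$ lies in $F^{\eps^2}$ is at most $2e^{-n_s/4}$.

Apply Proposition \ref{prop:stab} to the chosen points, with $\delta=r_s/3$ and $\zeta=\eps^2$. By \eqref{eq:length}, the logarithm appearing there is at most $c\ell$. The points are exchangeable, so
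\[ \P(\Omega\cap\{\Gamma'x_1\in F\})\leq\exp\big(-c_3r_s^2r^{-2}n_s+c_4\ell^2\big). \]
Finally, $\P(\Gamma'x_1\in F\,|\,\Gamma)\geq e^{-v}\cZ(\cR_{r,v}(F))$ by Definition \ref{def:reach}.
\end{proof}

Two inclusions are immediate from Definition \ref{def:reach}:
\begin{equation}\label{eq:incl}
\cR_{r,v}(F)^\eta\subset\cR_{r,v}(F^\eta),\qquad\cR_{r,v}\circ\cR_{r',v'}(F)\subset\cR_{r'',v+v'}(F),
\end{equation}
where $1-(r'')^2=(1-r^2)(1-(r')^2)$.

Fix an integer $h\geq3$ with $c_3/h\geq4\cdot2^{-h}$, and let $c_2=4^{-h}$. Set $E_s=E$ for $s\geq S$, and $E_s=\cR_{r_s,c_2n_s}(E_{s+1})$ for $s<S$. Thus $E_0=\cR_{\mathbf r,c_2u}(E)$.

We proceed in blocks of $h$ steps. Let $I=\lceil S/h\rceil$, and for $0\leq i\leq I$ put
\[ F_i=(E_{ih})^{i\eps^2},\qquad\Omega_i=\big\{\cZ(F_i)\geq\exp(-2^{-h}n_{ih}/2)\big\}. \]
Since $\cZ\leq1$ and $\E\cZ(E_0)=\g_m(E_0)$,
\[ \P(\Omega_0)\geq\g_m(E_0)-\exp(-2^{-h}u/2). \]
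Let $i<I$, $s=ih$ and $F=(E_{s+h})^{i\eps^2}$, so that $F^{\eps^2}\subset F_{i+1}$. By \eqref{eq:incl}, $F_i\subset\cR_{r,v}(F)$ for some $r\leq1$ and $v$ with
\[ r_s\leq r\leq\sqrt h\,r_s,\qquad v\leq c_22^hn_s=2^{-h}n_s. \]
Outside $\Omega_{i+1}$ we have $\cZ(F^{\eps^2})<e^{-n_s/2}$. Lemma \ref{lem:count} and Markov's inequality give
\[ \P(\Omega_i\setminus\Omega_{i+1})\leq\exp\Big(\frac32\,2^{-h}n_s-\frac{c_3}hn_s+c_4\ell^2\Big)\leq\exp(-2\cdot2^{-h}n_s). \]
Summing over $i$,
\[ \P(\Omega_I)\geq\g_m(E_0)-2\exp(-2^{-h}u/2)\geq\g_m(E_0)-e^{-2c_2u}. \]
On $\Omega_I$, the set $\Gamma T$ meets $F_I$, and $F_I\subset E^\eps$ by \eqref{eq:length}. This proves \eqref{eq:main.lower}. The first assertion of (b) follows because $e^{-c_2u}-e^{-2c_2u}\geq e^{-u}$. \qed

\section{Application: empirical distributions and comparison}\label{sec:appl}

In this section $\theta$ denotes the constant $c_2$ of Theorem \ref{thm:main}. For $y\in\R^m$ let
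\[ \bar\varphi(y)=\frac1m\sum_{i=1}^m\varphi(y_i)-\int\varphi\,d\g. \]
By the restriction on $u$, moving $y$ by less than $\eps$ changes $\bar\varphi(y)$ by at most $1/m$. We regard $P_{\mathbf r}^{\otimes m}$ as the law of a chain $(Y_0,\dots,Y_S)$ in $\R^m$. Its steps are the gaussian steps of Definition \ref{def:reach}.

We also need the following observation. Let $A'$ be a $\lambda$-Lipschitz image of $A$, and let $\mathbf r$ be a $u$-profile of $A'$ whose terms are at least $\lambda\eps^2$. Then $\mathbf r/\lambda$ is a $u$-profile of $A$. Indeed, a witness is obtained by choosing one preimage of each point of a witness for $\mathbf r$.

\subsection{The upper bound in Theorem \ref{thm:sanov}}
We prove a more general bound. If $A'$ is a $\lambda$-Lipschitz image of $A$ and $u\geq c_0\log^3(e\lambda\Lambda md)$, then
\begin{equation}\label{eq:sanov.upper}
\P\big(D_\varphi(A')\geq c_*\lambda^2V_\varphi(A)+2/m\big)\leq e^{-u}.
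\end{equation}

Suppose that $\P(D_\varphi(A')\geq t)\geq e^{-u}$, and set $E=\{\bar\varphi\geq t\}$ and $v=c_*\lambda^2u$. Proposition \ref{prop:upper} and the observation above give a $u$-profile $\mathbf r$ of $A$ with the following property: the sets $E_S=E^\eps$ and $E_s=\cR_{r_s,2^sv}(E_{s+1})$ satisfy $\g_m(E_0)\geq e^{-v}$.

Draw $Y_0$ from $\g_m$ conditioned on $E_0$. Obtain $Y_{s+1}$ from $Y_s$ by the gaussian step of size $r_s$, conditioned to land in $E_{s+1}$. The density of $(Y_0,\dots,Y_s)$ with respect to its law under $P_{\mathbf r}^{\otimes m}$ is then at most $\exp(2^sv)$.

Let $Q'$ be the law of a uniformly chosen coordinate of this chain. Relative entropy is convex, and it is superadditive when the reference measure is a product. Hence $m\,\Ent_s(Q'|P_{\mathbf r})\leq2^sv$. By convexity again,
\[ Q=\frac uvQ'+\Big(1-\frac uv\Big)P_{\mathbf r} \]
satisfies \eqref{eq:budget}. Since $\bar\varphi(Y_S)\geq t-1/m$, we obtain $V_\varphi(A)\geq\frac uv(t-\frac1m)$. This implies \eqref{eq:sanov.upper}. \qed

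\subsection{The lower bound in Theorem \ref{thm:sanov}}
We may assume that $u\leq m$, because $D_\varphi(A)\geq V_\varphi(A)-1$ always holds. Choose a $u$-profile $\mathbf r$ and a law $Q'$ satisfying \eqref{eq:budget} such that
\[ \E_{Q'}\varphi(Z_S)-\int\varphi\,d\g\geq V_\varphi(A)/2. \]
Let $Q=\tau Q'+(1-\tau)P_{\mathbf r}$, where $\tau\leq1/2$ is an absolute constant fixed below. Let $k_s$ be the density of $(Z_0,\dots,Z_s)$ under $Q$ with respect to $P_{\mathbf r}$, and let $L_s=\log k_s$. Then $L_s\geq-1$. With $\psi(k)=k\log k-k+1\geq0$,
\[ \E_QL_s=\E_{P_{\mathbf r}}\psi(k_s)\leq\tau n_s/m. \]

\vspace{0.5em}\noindent
\emph{Step 1: From entropy bounds to density bounds.}
Set $a_s=\tau n_s/\ell$, which is at least $2$. For $a\geq2$ we have the elementary inequalities
\[ k\leq2\psi(k)/a\quad\text{if }k>e^a,\qquad k\log^2k\leq ca\,\psi(k)\quad\text{if }k\leq e^a. \]
Let $\Omega=\{L_s\leq a_s\text{ for every }s\leq S\}$. By the first inequality and \eqref{eq:length},
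\[ Q(\Omega^c)\leq\frac{2\ell(S+1)}m\leq\frac{\ell^2}m\leq\min\Big\{\frac12,\frac{\tau u}m\Big\}. \]
Since $L_s\geq-1$, it follows that $\E_Q[L_s1_\Omega]\leq2\tau n_s/m$. By the second inequality, $\E_Q[L_s^21_\Omega]\leq ca_s\tau n_s/m$.

Put $\bar Q=Q(\,\cdot\,|\,\Omega)$. As $e^w\leq1+w+w^2$ for $w\leq1$,
\[ \E_{\bar Q}\exp(L_s/a_s)\leq1+c'\ell/m, \]
where $c'$ does not depend on $\tau$. Fix $\tau=\theta/(4(c'+1))$ and set $v=\theta u$. Let $L_s^{(m)}$ be the sum of $L_s$ over the $m$ coordinates. By Markov's inequality,
\[ \bar Q^{\otimes m}\big(L_s^{(m)}>2^sv/4\big)\leq e^{c'\ell-(c'+1)\ell}=e^{-\ell}. \]

Under $\bar Q^{\otimes m}$, the variable $\bar\varphi(Y_S)$ takes values in an interval of length $1$, and its mean is at least $\tau V_\varphi(A)/2-\ell^2/m$. By Markov's inequality, with probability at least $1/(m+1)$ the vector $Y_S$ belongs to
\[ E=\big\{\bar\varphi\geq\tau V_\varphi(A)/2-(\ell^2+1)/m\big\}. \]
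Therefore the event $\Omega'=\{Y_S\in E\text{ and }L_s^{(m)}\leq2^sv/4\text{ for every }s\leq S\}$ satisfies
\[ Q^{\otimes m}(\Omega')\geq Q(\Omega)^m\Big(\frac1{m+1}-(S+1)e^{-\ell}\Big)\geq e^{-2\ell^2-\ell}\geq e^{-v/4}. \]

\vspace{0.5em}\noindent
\emph{Step 2: Reaching $E$.}
Let $E_S=E$ and $E_s=\cR_{r_s,2^sv}(E_{s+1})$. By definition,
\[ P_{\mathbf r}^{\otimes m}(Y_s\notin E_s,\ Y_{s+1}\in E_{s+1})\leq e^{-2^sv}. \]
On $\Omega'$, either $Y_0\in E_0$ or one of these events occurs. The density of $(Y_0,\dots,Y_s)$ under $Q^{\otimes m}$ is $\exp(L_s^{(m)})$. Changing measure gives
\[ e^{-v/4}\leq e^{v/4}\g_m(E_0)+\sum_{s\geq0}e^{-2^sv/2}, \]
and so $\g_m(E_0)\geq e^{-v}$. By Theorem \ref{thm:main}(b), $\Gamma A$ meets $E^\eps$ with probability at least $e^{-u}$. On that event,
\[ D_\varphi(A)\geq\frac\tau2V_\varphi(A)-\frac{\ell^2+2}m\geq\frac\tau2V_\varphi(A)-\frac um, \]
as required. \qed

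\subsection{Proof of Corollary \ref{cor:comp}}
For (a), apply Proposition \ref{prop:upper} to $A'$, with $2\lambda$ in place of $\lambda$. We obtain a sequence $\mathbf r$ with terms at least $2\lambda\eps^2$ such that $\mathbf r/\lambda$ is a $u$-profile of $A$ and
\[ \g_m\big(\cR_{\mathbf r/(2\lambda),\,4c_*\lambda^2u}(E^\eps)\big)\geq e^{-5u}. \]
Let $T\subset A$ be a witness for $\mathbf r/\lambda$. If two points of $k^{-1/2}T^k$ are within distance $r_s/(2\lambda)$, then at least half of their components in $T$ are within distance $r_s/\lambda$. A ball of radius $r_s/(2\lambda)$ centred in $k^{-1/2}T^k$ therefore contains a fraction of at most $2^ke^{-kn_s/2}\leq e^{-kn_s/4}$ of that set. Hence, for $k\geq4$, the sequence $\mathbf r/(2\lambda)$ is a $(ku/4)$-profile of $k^{-1/2}A^k\subset S^{kd-1}$.

Choose $c_1$ so large that $\theta k/4\geq4c_*\lambda^2$ and $k/4\geq(1+\log k)^3$. The second condition allows us to apply \eqref{eq:main.lower} to the matrix $(\Gamma_1,\dots,\Gamma_k)$, with parameter $ku/4$. The first shows that the resulting probability is at least $e^{-5u}-e^{-\theta ku/2}\geq e^{-6u}$.

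For (b), Talagrand's concentration inequality in the form given by Bousquet \cite{Bou} yields
\[ \P\Big(D_\varphi(A)>2\E D_\varphi(A)+c\sigma\sqrt{u/m}+cu/m\Big)\leq e^{-2u}. \]
Comparing this with the lower bound in Theorem \ref{thm:sanov},
\[ V_\varphi(A)\leq c'\big(\E D_\varphi(A)+\sigma\sqrt{u/m}+u/m\big). \]
On the other hand, \eqref{eq:sanov.upper} implies that $\E D_\varphi(A')\leq c_*\lambda^2V_\varphi(A)+2/m+e^{-u}$. Combining the two estimates proves (b). \qed

\begin{thebibliography}{99}

\bibitem{BLMN}
Y.~Bartal, N.~Linial, M.~Mendel, and A.~Naor.
\newblock On metric {R}amsey-type phenomena.
\newblock {\em Annals of Mathematics}, 162(2):643--709, 2005.

\bibitem{BMdkw}
D.~Bartl and S.~Mendelson.
\newblock A uniform {D}voretzky-{K}iefer-{W}olfowitz inequality.
\newblock {\em arXiv preprint}, 2023.

\bibitem{BMgauss}
D.~Bartl and S.~Mendelson.
\newblock Empirical approximation of the gaussian distribution in $\mathbb{R}^d$.
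\newblock {\em Advances in Mathematics}, 460:110041, 2025.

\bibitem{BMmarg}
D.~Bartl and S.~Mendelson.
\newblock On the structure of marginals in high dimensions.
\newblock {\em arXiv preprint arXiv:2603.17291}, 2026.

\bibitem{BKN}
P.~J. Bickel, G.~Kur, and B.~Nadler.
\newblock Projection pursuit in high dimensions.
\newblock {\em Proceedings of the National Academy of Sciences}, 115(37):9151--9156, 2018.

\bibitem{BNSX}
E.~Bolthausen, S.~Nakajima, N.~Sun, and C.~Xu.
\newblock Gardner formula for {I}sing perceptron models at small densities.
\newblock In {\em Conference on Learning Theory}, 2022.

\bibitem{Bor}
C.~Borell.
\newblock Positivity improving operators and hypercontractivity.
\newblock {\em Mathematische Zeitschrift}, 180:225--234, 1982.

\bibitem{Bou}
O.~Bousquet.
\newblock A {B}ennett concentration inequality and its application to suprema of empirical processes.
\newblock {\em Comptes Rendus Math\'ematique}, 334(6):495--500, 2002.

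\bibitem{Der}
B.~Derrida.
\newblock A generalization of the random energy model which includes correlations between energies.
\newblock {\em Journal de Physique Lettres}, 46(9):401--407, 1985.

\bibitem{DF}
P.~Diaconis and D.~Freedman.
\newblock Asymptotics of graphical projection pursuit.
\newblock {\em The Annals of Statistics}, 12(3):793--815, 1984.

\bibitem{Gor}
Y.~Gordon.
\newblock On {M}ilman's inequality and random subspaces which escape through a mesh in $\mathbb{R}^n$.
\newblock In {\em Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1317, pages 84--106. Springer, 1988.

\bibitem{HSS}
B.~Huang, M.~Sellke, and N.~Sun.
\newblock Algorithmic threshold for high-dimensional projection pursuit {I}: general theory.
\newblock {\em arXiv preprint arXiv:2608.29416}, 2026.

\bibitem{KS}
T.~Keleti and P.~Shmerkin.
\newblock New bounds on the dimensions of planar distance sets.
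\newblock {\em Geometric and Functional Analysis}, 29:1886--1948, 2019.

\bibitem{MN}
M.~Mendel and A.~Naor.
\newblock Ultrametric skeletons.
\newblock {\em Proceedings of the National Academy of Sciences}, 110(48):19256--19262, 2013.

\bibitem{MZ}
A.~Montanari and K.~Zhou.
\newblock Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks.
\newblock {\em arXiv preprint arXiv:2206.06526}, 2022.

\bibitem{Nev}
J.~Neveu.
\newblock Sur l'esp\'erance conditionnelle par rapport \`a un mouvement brownien.
\newblock {\em Annales de l'Institut Henri Poincar\'e B}, 12(2):105--109, 1976.

\bibitem{OAI}
OpenAI.
\newblock The free energy of the {I}sing random perceptron.
\newblock Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem{Pis}
G.~Pisier.
\newblock Probabilistic methods in the geometry of {B}anach spaces.
\newblock In {\em Probability and Analysis}, Lecture Notes in Mathematics 1206, pages 167--241. Springer, 1986.

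\bibitem{Tal}
M.~Talagrand.
\newblock {\em Upper and lower bounds for stochastic processes: decomposition theorems}.
\newblock Springer, 2022.

\end{thebibliography}

\end{document}
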